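# Building Maybecast Trees with Prim's Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

In the maybecast problem, clients in an undirected network with nonnegative edge lengths become active independently, with known probabilities. Each client must be given a path to a root in advance, and the aim is to minimize the expected length of the union of the active paths. Karger and Minkoff obtained a 41-approximation algorithm by way of a facility location problem with lower bounds.

We give a short proof of their theorem, with a different algorithm and ratio 12. We run Prim's algorithm, but skip any vertex whose distance to the points already chosen is at most four times its expected distance to the root or the nearest active client. The algorithm is deterministic and outputs a tree. Its analysis consists of two brief lemmas and uses only textbook facts about shortest paths and minimum spanning trees.

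## 1. Introduction

Suppose that a server holds a data item which some of its clients will request. If the network caches the item along the way, each link carries it at most once, and the cheapest way to serve the requests is a Steiner tree. A client choosing its route, however, may not know who else is asking. Karger and Minkoff [9] modeled this situation by the *maybecast* problem, in which all routes are fixed beforehand from the request probabilities alone.

Their main result is a polynomial-time algorithm whose solution always costs at most a constant times the optimum [9, Theorem 5.6], where the constant can be taken to be 41 [9, Corollary 5.7]. The proof shows that an optimum solution is a tree, approximates the objective by a piecewise linear one, and develops a bicriterion algorithm for a new gathering problem. It then compares both the gathering cost and a Steiner tree on the gathering points with the optimum. It calls on approximation algorithms for facility location and for Steiner trees. In this paper we prove that such an algorithm exists without taking any of these steps.

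### 1.1. Overview of Results

We give a deterministic 12-approximation algorithm for maybecast, for arbitrary nonnegative lengths and arbitrary independent activation probabilities (Theorem 4.2). The guarantee holds even against an adversary who sees the active clients and then builds an optimal Steiner tree.

As in [9], the solution has a tree on a set of *hubs*, and *spokes* that lead the other vertices to it. The *radius* of a vertex is its expected distance to the root or the nearest active client. We add hubs one at a time, always taking the nearest vertex that is still more than four radii from every hub. When we stop, all spokes are short. Taking the nearest vertex makes the hub tree a minimum spanning tree, so its length is at most twice the optimum plus twice the sum of the hub radii. The threshold of four makes the latter term at most half the length of the tree itself. This bounds the hub tree.

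### 1.2. Related Work

The shortest earlier argument we know is the sampling analysis of Gupta, Kumar and Roughgarden [5] for the single-sink rent-or-buy problem. Versions for random terminals appear in [3, 8, 15]. For maybecast, one simulates the requests and uses the outcome as the hub set, which gives ratio 4 in expectation. Our Lemma 3.1 is the spoke bound from that analysis and is not new. The sampling argument is a few lines shorter than ours, but it yields only a randomized algorithm, whose output may be bad on a given run. It therefore does not by itself give the guarantee of [9].

Deterministic guarantees are known through rent-or-buy, whose objective is within a factor $e/(e-1)$ of the maybecast objective [9]. They have been obtained by rounding linear programs [4, 14], by a primal-dual algorithm [16], and by derandomizing the sample. The derandomizations use either limited independence [6] or conditional expectations guided by a linear program [2, 17, 18]. Several of these results give better ratios than ours; for instance, the 3.28-approximation for rent-or-buy [2, 17] gives 5.2 for maybecast. Our aim is a simpler proof: Lemma 4.1 takes the place of the linear programming, primal-dual or derandomization argument.

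Choosing centers by comparing distances with radii is an old idea [1, 11, 12]. Harris et al. [7] use it to turn expected-distance guarantees for clustering into deterministic ones. The closest precursor we know is the data placement algorithm of Krick, Räcke and Westermann [10]. It gives each node a radius based on its average distance to nearby requests, thins out the copies of the data until they are well separated relative to these radii, and joins them by a minimum spanning tree. What we add is the selection of hubs in Prim's order using the radii of the sampling analysis, and the resulting proof of Lemma 4.1.

## 2. Preliminaries

This section states the problem and the one lower bound that we use.

### 2.1. Problem Statement

**Input:** A connected undirected graph $G=(V,E)$ with rational edge lengths $l_e\ge 0$, a root $r\in V$, and a set of clients located at vertices. Client $i$ is active with rational probability $p_i$, independently of the others.

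**Output:** A path from each client to $r$. The cost is the expected total length of the edges that lie on the path of at least one active client. We write $OPT$ for the minimum cost.

Let $A$ be the random set consisting of $r$ and all vertices that hold an active client, and let $q_v=\Pr[v\in A]$. Thus $q_r=1$, and for $v\neq r$ we have $q_v=1-\prod_{i\text{ at }v}(1-p_i)$. The events $v\in A$ are independent.

### 2.2. A lower bound

Let $d$ be the shortest path distance in $G$, and let $d(v,X)=\min_{x\in X}d(v,x)$. For nonempty $X\subseteq V$, let $\mathrm{st}(X)$ be the least length of a connected subgraph containing $X$. Let $\mathrm{mst}(X)$ be the length of a minimum spanning tree of the complete graph on $X$ with lengths $d$. Walking around an optimal Steiner tree and listing $X$ in order of first visit gives the familiar bound

$$\mathrm{mst}(X)\le 2\,\mathrm{st}(X). \tag{1}$$

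In any solution, the active paths connect $A$. Hence

$$Z:=\mathbf E[\mathrm{st}(A)]\le OPT.$$

## 3. Tools for the Solution

Our only tool is the *radius* of a vertex,

$$\rho(v)=\mathbf E[d(v,A)].$$

Note that $\rho(r)=0$. Radii are easy to compute exactly. List the vertices as $u_1,\dots,u_n$ in nondecreasing order of distance from $v$. Conditioning on the first one that lies in $A$ gives

$$\rho(v)=\sum_{k=1}^n d(v,u_k)\,q_{u_k}\prod_{j<k}(1-q_{u_j}). \tag{2}$$

The following lemma, taken from the sampling analysis [5, 15], says that we can afford spokes whose lengths are proportional to the radii.

**Lemma 3.1.** $\sum_{v} q_v\,\rho(v)\le 2Z$.

*Proof.* For $v\ne r$ we have $d(v,A)\le d(v,A\setminus\{v\})$, and the set $A\setminus\{v\}$ is independent of the event $v\in A$. So

$$\sum_{v} q_v\,\rho(v)\le \mathbf E\Big[\sum_{v\in A\setminus\{r\}} d(v,A\setminus\{v\})\Big].$$

Root a minimum spanning tree on $A$ at $r$. Each $v\in A\setminus\{r\}$ has its own parent edge, of length at least $d(v,A\setminus\{v\})$. The right side is therefore at most $\mathbf E[\mathrm{mst}(A)]$, which is at most $2Z$ by (1). $\square$

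## 4. Prim's algorithm for maybecast

Prim's algorithm [13] starts from one point and repeatedly adds a shortest edge from the points already reached to the remaining points. However ties are broken, it produces a minimum spanning tree. Figure 1 gives our variant. Its last step, which turns the solution into a tree, follows [9, Section 5.4].

> **PRIM WITH SKIPPING**
>
> 1. Start with the hub set $H=\{r\}$. At any time, call a vertex $v$ *far* if $d(v,H)>4\rho(v)$.
> 2. While there is a far vertex, choose a far vertex $v$ that minimizes $d(v,H)$, buy a shortest path from $v$ to $H$, and add $v$ to $H$.
> 3. Let $T_0$ be a spanning tree of the connected subgraph formed by $r$ and the bought paths. Extend it to a spanning tree $T$ of $G$ by growing a shortest path forest from the vertices of $T_0$. Give each client its path to $r$ in $T$.

**Figure 1. The algorithm.**

From now on $H$ denotes the final hub set, and $L$ denotes the sum of the lengths of the bought paths. Neither is random. We first bound $L$ and then the whole solution.

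### 4.1. Cost of the hub tree

**Lemma 4.1.** $L\le 4Z$.

*Proof.* Adding hubs can only decrease the distance to the hub set, so a vertex that is far in some round was far in all earlier rounds. In each round, then, all hubs not yet chosen are far, and we choose one of them nearest to the current hubs. Step 2 is thus a run of Prim's algorithm on $H$, and $L=\mathrm{mst}(H)$.

For any outcome $A$, we can connect $H$ by taking a Steiner tree on $A$ and joining each hub to $A$ by a shortest path. By (1),

$$L\le 2\,\mathrm{st}(H)\le 2\,\mathrm{st}(A)+2\sum_{h\in H}d(h,A).$$

Taking expectations gives $L\le 2Z+2\sum_{h\in H}\rho(h)$.

Each hub $h\ne r$ was far when it was chosen, so the path bought for it is longer than $4\rho(h)$. Hence $\sum_{h\in H}\rho(h)\le L/4$, and so $L\le 2Z+L/2$. $\square$

### 4.2. Performance of the algorithm

**Theorem 4.2.** *For every maybecast instance as defined in Section 2.1,* PRIM WITH SKIPPING *finds, in deterministic polynomial time, a tree solution of cost at most $12Z\le 12\,OPT$.*

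*Proof.* By (2), the radii are rationals computable in polynomial time. A hub is never far, so Step 2 has fewer than $|V|$ rounds. The algorithm therefore runs in polynomial time.

At the end no vertex is far. Since $T_0$ contains $H$, the path in $T$ from any vertex $v$ to $T_0$ has length at most $d(v,H)\le4\rho(v)$. Every active edge lies either in $T_0$, which has length at most $L$, or on such a path from some $v\in A$. By Lemmas 4.1 and 3.1, the cost is at most

$$L+4\sum_v q_v\,\rho(v)\le 4Z+8Z=12Z. \qquad\square$$

## 5. Conclusion

We have shown that a constant factor for maybecast can be reached deterministically by computing one expectation per vertex and running Prim's algorithm with a skipping rule. The independence of the clients was needed only to compute the radii and to prove Lemma 3.1. The bound on the hub tree holds for any distribution of active sets.

Replacing the threshold 4 by any $c>2$, the same proof gives the ratio $2c+2c/(c-2)$, whose minimum is $6+4\sqrt2\approx 11.66$. It would be interesting to find an equally short deterministic argument that matches the ratio 4 obtained by sampling.
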